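\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{At Most a Quarter of the Weak-Noise Entropy Production Is Visible in Firing-Rate Networks with Hidden Time-evolving Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The distance of a network from equilibrium is often judged from the time-reversal asymmetry of its recorded activity, while its couplings fluctuate unobserved. We ask how much of the entropy production rate (EPR) this asymmetry can reveal in the $\tanh$ firing-rate network with Ornstein--Uhlenbeck couplings studied by Pham and Gupta. For temperature $T\to0$ at fixed coupling statistics, we find the exact $1/T$ term of the visible irreversibility, with an error that is uniform in the network size. This term measures how far the time-reversed activity would have to push the activation function outside its range, and it is at most one quarter of the $1/T$ term of the EPR. If the silent state is linearly unstable, both terms are strictly positive. The constant $1/4$ is optimal: every fraction in $(0,1/4)$ is approached in large networks with fast, strong couplings of positive mean. In the Sompolinsky--Crisanti--Sommers form of the model, with the same couplings and any fixed size, the visible $1/T$ term vanishes. The proofs use no mean-field approximation.
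\end{abstract}

\maketitle

A system that dissipates energy usually looks different when its movie is played backwards. Stochastic thermodynamics makes this quantitative: the entropy production rate (EPR) is the Kullback--Leibler rate between forward and reversed trajectories~\cite{Seifert}. Time-reversal asymmetry has therefore become a common probe of living matter~\cite{Battle} and of brain activity~\cite{Lynn,Perl}. When some variables are not recorded, the asymmetry of the remaining ones, called the \emph{partial} EPR, is only a lower bound on the dissipation~\cite{Kawai,Roldan}.

The full EPR is by now well understood in several large networks with quenched random couplings~\cite{Aguilera,PAP,Chotibut}. Pham and Gupta~\cite{PG} recently extended this line of work to couplings that evolve as Ornstein--Uhlenbeck (OU) processes. Using dynamical mean field theory (DMFT), mainly at weak noise, they computed the EPR across the phase diagram and found that it grows when the couplings fluctuate faster. Their EPR is the irreversibility of activity and couplings together. A neural recording, however, contains the activity alone. How much of the dissipation does its arrow of time show?

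The closest results concern a single active particle with hidden self-propulsion. A Gaussian drive can be integrated out~\cite{Dabelow19,Caprini}, and in a harmonic trap it leaves no irreversibility~\cite{Dabelow21}. For non-Gaussian drives, Knight, Kaveh, and Pruessner~\cite{KKP} and Knight and Pruessner~\cite{KP} obtained the leading terms of an expansion in the ratio of drive to noise. The network of Ref.~\cite{PG} lies outside both approaches. Its drive is non-Gaussian, depends on the observed variables, and can be much stronger than the noise. In this Letter, we determine its partial EPR at leading order in weak noise, for arbitrary coupling strength and network size, and obtain a sharp ceiling on the visible fraction.

We consider the $N\ge2$ units of Ref.~\cite{PG},
\begin{equation}
\dot x_i=-x_i+f_i+\zeta_i ,\quad f_i=\tanh h_i ,\quad h_i=\sum_{j\ne i}J_{ij}(t)x_j ,
\label{model}
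\end{equation}
where the $\zeta_i$ are independent white noises of strength $2T$, with $0<T\le1/2$. There are no self-loops. For $i\neq j$, $J_{ij}=\mu/N+A_{ij}$ with
\begin{equation}
dA_{ij}=-\frac{A_{ij}}{\tau_0}dt+\sqrt{\frac{2\gamma^2}{N\tau_0}}\,dB_{ij},\quad
\gamma^2=g^2\,\frac{1+2\tau_0}{2\tau_0}.
\label{OU}
\end{equation}
The Brownian motions $B_{ij}$ are independent of each other and of $\zeta$. We allow any real $\mu$, any $g>0$, and any correlation time $0<\tau_0<\infty$. Brackets denote the average in the unique steady state, in which all units are statistically equivalent. With $v_i\equiv f_i-x_i$, the EPR per unit is~\cite{PG}
\begin{equation}
\dot s=T^{-1}\langle v_i\circ\dot x_i\rangle=T^{-1}\langle v_i^2\rangle-1 .
\label{heat}
\end{equation}
This holds at every $N$, because $\partial v_i/\partial x_i=-1$.

Let $P_t$ be the law of the stationary trajectory of $x=(x_1,\dots,x_N)$ on $[0,t]$, let $\Theta$ denote time reversal, and let $D$ be the relative entropy. The partial EPR per unit is
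\begin{equation}
\dot s_x=\lim_{t\to\infty}\frac{1}{Nt}\,D(P_t\|\Theta P_t).
\label{partial}
\end{equation}
We do not need this limit to exist: all statements below hold for both the upper and the lower limit. For one frozen matrix $J$, the activity is Markovian and $\dot s_x=\dot s$.

To see what changes when $J$ moves, play the record backwards. Unit $i$ then has velocity $-v_i$, which requires the drive $\tilde f_i\equiv x_i-v_i=2x_i-f_i$. An observer who knows $J(t)$ must attribute the discrepancy $\tilde f_i-f_i=-2v_i$ to thermal noise. The cost is $(2v_i)^2/4T$, the leading term of Eq.~\eqref{heat}. An observer who does not know $J(t)$ can instead postulate a different history of the couplings, whose cost carries no factor $1/T$. No history, however, produces a drive outside $[-1,1]$. (That reversed trajectories climb a trap too quickly was noted qualitatively for run-and-tumble particles in Ref.~\cite{KP}.) This suggests that only the overshoot
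\begin{equation}
\cV\equiv\tfrac14\big\langle(|2x_i-f_i|-1)_+^2\big\rangle
\label{V}
\end{equation}
remains visible, where $y_+=\max(y,0)$.

Our central result confirms this picture. There is a constant $C$, depending only on $(\mu,g,\tau_0)$, such that for all $N\geq 2$ and $T\le1/2$
\begin{subequations}
\label{main}
\begin{equation}
-C\sqrt T\le T\dot s_x-\cV\le C\Big(T^{1/3}\ln^2\frac2T+\frac1N\Big).
\label{maina}
\end{equation}
The term $1/N$ can be removed at the price of a slower rate:
\begin{equation}
\lim_{T\to0}\ \sup_{N\ge2}\,|T\dot s_x-\cV|=0 .
\label{mainb}
\end{equation}
\end{subequations}
The lower bound comes from an explicit statistic of the record (Sec.~\ref{S:lower}). The upper bound comes from constructing the alternative history of the couplings (Sec.~\ref{S:upper}). Thus the irreversibility of a non-Markovian process in $N$ dimensions reduces to an equal-time average over one unit. The lower bound holds even when a single unit is recorded. At order $1/T$, the whole network therefore shows no more irreversibility than the sum of its units taken one at a time.

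Up to thermal fluctuations, $|x_i|\le1$. The overshoot is then at most $|v_i|$, half of the original discrepancy. Squaring, we obtain (Sec.~\ref{S:est})
\begin{equation}
\dot s_x\le\tfrac14\,\dot s+o(1/T)\qquad(T\to0),
\label{quarter}
\end{equation}
uniformly in $N$. This holds at every finite $\tau_0$, however large. Once the noise is weak enough, even a very slow drift of the couplings hides at least three quarters of the leading dissipation.

Equation~\eqref{quarter} is informative when $\dot s$ is of order $1/T$. Let $\lambda$ be the largest Lyapunov exponent of $\dot y=[J(t)-1]y$, the linearization about the silent state $x=0$. At fixed $N$, if $\lambda>0$, then (Sec.~\ref{S:active})
\begin{equation}
\begin{gathered}
\liminf_{T\to0}T\dot s>0,\\
0<\liminf_{T\to0}\frac{\dot s_x}{\dot s}\le\limsup_{T\to0}\frac{\dot s_x}{\dot s}<\frac14 .
\end{gathered}
\label{active}
\end{equation}
The condition $\lambda>0$ is the finite-size counterpart of leaving the paramagnetic region of Ref.~\cite{PG}. We verify it for small $\tau_0$ in two cases (Sec.~\ref{S:lyap}): (i) $\mu=0$ and fixed $g$ with $g^2(N-3)>2N$, in agreement with the threshold $g^2=2$ of Ref.~\cite{PG}; (ii) fixed $\gamma$ and $\mu_N\equiv\mu(N-1)/N>1$.

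In case (ii), the visible fraction can be computed. Suppose also that $\mu/N+\gamma/\sqrt N<1$, which holds for large $N$. Let $z$ be a standard Gaussian variable, put $\gamma_N=\gamma\sqrt{(N-1)/N}$, and let $m$ be the unique positive solution of $m=\E f_z$, where $f_z=\tanh[m(\mu_N+\gamma_Nz)]$. Taking first $T\to0$ and then $\tau_0\to0$ at fixed $(N,\mu,\gamma)$ gives (Sec.~\ref{S:frac})
\begin{equation}
\frac{\dot s_x}{\dot s}\to\frac{\E\,(|2m-f_z|-1)_+^2}{4\,\E\,(f_z-m)^2}.
\label{fast}
\end{equation}
Now let $\mu_N=\beta\gamma_N\to\infty$ with $\beta>0$ fixed, and let $N$ grow so that the above condition continues to hold. The right-hand side tends to
\begin{equation}
\frac{m^2}{2(1+m)},\qquad m={\rm erf}(\beta/\sqrt2).
\label{gain}
\end{equation}
This takes every value in $(0,1/4)$, so the constant in Eq.~\eqref{quarter} cannot be lowered. The ceiling is approached by units that sit near saturation and are knocked away from it by rare, brief sign changes of their input.

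Fast couplings of zero mean act in the opposite way. For $\mu=0$ and all $g$, $\tau_0$, and $N$, we show in Sec.~\ref{S:info} that
\begin{equation}
\limsup_{T\to0}T\dot s_x\le\tau_0 .
\label{tau}
\end{equation}
The leading visible term thus disappears as $\tau_0\to0$, which is the direction in which Ref.~\cite{PG} finds the dissipation to increase.

Finally, we compare Eq.~\eqref{model} with the annealed version of the Sompolinsky--Crisanti--Sommers network~\cite{SCS},
\begin{equation}
\dot x_i=-x_i+\sum_{j\ne i}J_{ij}(t)\tanh x_j+\zeta_i .
\label{SCS}
\end{equation}
Pham and Gupta pointed out that the change of variables that relates the two models for frozen couplings fails for evolving ones. The partial EPR separates them sharply. In Eq.~\eqref{SCS}, suitable couplings can produce any drive, so there is no overshoot. For every fixed $N\ge2$ and all $(\mu,g,\tau_0)$, we prove (Sec.~\ref{S:SCS})
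\begin{equation}
\lim_{T\to0}T\dot s_x=0 ,
\label{zero}
\end{equation}
although $\liminf_{T\to0}T\dot s>0$ whenever $\lambda>0$. The two networks share the same $\lambda$. When it is positive, one keeps a nonzero visible fraction and the other keeps none.

In summary, the leading irreversibility of the activity in these networks measures saturation of the activation function. No estimator bounded by the Kullback--Leibler rate~\eqref{partial} recovers more than a quarter of the $1/T$ dissipation, even from a perfect record of all units. Estimators that use knowledge of the model, such as the autocorrelation formula of Ref.~\cite{PG}, are not subject to this limit. Our results are asymptotic, and the error exponents are not optimized. Since $\cV$ involves only the joint law of $(x_i,f_i)$, it can be evaluated with DMFT wherever that theory describes the steady state, a convergence that we do not address. It remains to find the next order in $T$, which governs the stable silent state, and the crossover between the limits $T\to0$ and $\tau_0\to\infty$.

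\widetext
\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}\Large Supplemental Material\end{center}

\section{Estimates in the steady state}
\label{S:est}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $x_{-i}$ for $x$ with its $i$th entry set to zero. In Secs.~\ref{S:est}--\ref{S:upper}, constants $C$ depend only on $(\mu,g,\tau_0)$. We set $\zeta_i\,dt=\sqrt{2T}\,dW_i$. The generator of $(x,A)$ is
\begin{equation}
\cL=v\cdot\nabla_x+T\Delta_x+\tau_0^{-1}\cL_A,\qquad \cL_A=\frac{\gamma^2}{N}\Delta_A-A\cdot\nabla_A .
\end{equation}
It is elliptic with a smooth confining drift, so there is a unique stationary law $\pi_T$, with a smooth positive density $\varrho$. In the steady state,
\begin{equation}
x_i(t)=x_i^0(t)+\int_{-\infty}^t e^{s-t}f_i(s)\,ds,\qquad |x_i|\le1+|x_i^0| ,
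\label{duhamel}
\end{equation}
where $x_i^0$ is centered Gaussian with variance $T$. Hence every moment of $x_i$, $|x|^2/N$, and $|v|^2/N$ is bounded uniformly in $N$ and $T$. The same holds for $\|J\|$ and $\|A\|$, by the standard norm bound for Gaussian matrices.

By It\^o's formula, $h_i$ has drift $(Jv-Ax/\tau_0)_i$ and variance rate at most $2T\|J\|^2+2\gamma^2|x|^2/(N\tau_0)$. By exchangeability, the mean square of the drift is $N^{-1}\langle|Jv-Ax/\tau_0|^2\rangle\le C$. Therefore, for $|s-s'|\le2\delta\le2$,
\begin{equation}
\langle[y(s)-y(s')]^2\rangle\le C\delta\quad(y=x_i,h_i,f_i,\tilde f_i),\qquad
\langle|x(s)-x(s')|^4\rangle\le CN^2\delta^2,\qquad\langle|\cL f_i|\rangle\le C .
\label{incr}
\end{equation}
Stationarity of $x_i^2$, that is, $\langle\cL x_i^2\rangle=0$, gives
\begin{equation}
\langle x_iv_i\rangle=-T .
\label{virial}
\end{equation}

Define $\omega(y)={\rm sgn}(y)(|y|-1)_+$, so that $\cV=\langle\omega(\tilde f_i)^2\rangle/4$. Since $\tilde f_i=2x_i-f_i=x_i-v_i$,
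\begin{equation}
|\omega(\tilde f_i)|\le2|x_i|,\qquad|\omega(\tilde f_i)|\le(|v_i|+|x_i|-1)_+\le|v_i|+|x_i^0| .
\label{over}
\end{equation}
The second bound and Eq.~\eqref{heat} give $4\cV\le T\dot s+C\sqrt T$. Thus Eq.~\eqref{quarter} follows from Eq.~\eqref{mainb}.

We also use the following theorem~\cite{BKRS}. If a probability density $\varrho$ is stationary for $\Delta+\mathbf b\cdot\nabla$ and $\mathbf b\in L^2(\varrho)$, then $\nabla\ln\varrho$ is the orthogonal projection of $\mathbf b$, in $L^2(\varrho)$, onto the closure of the gradients of smooth compactly supported functions. When $\nabla\cdot\mathbf b$ is integrable, it follows that $\langle|\nabla\ln\varrho|^2\rangle=\langle\mathbf b\cdot\nabla\ln\varrho\rangle=-\langle\nabla\cdot\mathbf b\rangle$. Our generator takes this form after rescaling $x$ and $A$, and $-\nabla\cdot\mathbf b=N+N(N-1)/\tau_0$. Using $\langle A\cdot\nabla_A\ln\varrho\rangle=-N(N-1)$ and $\langle\|A\|_F^2\rangle=\gamma^2(N-1)$ to complete the square, we find
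\begin{equation}
T\big\langle|\nabla_x\ln\varrho|^2\big\rangle+\frac{\gamma^2}{N\tau_0}\Big\langle\Big\|\nabla_A\ln\varrho+\frac{N}{\gamma^2}A\Big\|_F^2\Big\rangle=N .
\label{fisher}
\end{equation}
The second term is the learning rate of information thermodynamics~\cite{BHS}, and balances of this type also appear in Ref.~\cite{BBP}. For a Gaussian law $G$ with covariance $\sigma^2\mathbb I$, the logarithmic Sobolev inequality~\cite{Gross} reads
\begin{equation}
D(\nu\|G)\le\frac{\sigma^2}{2}\int\Big|\nabla\ln\frac{d\nu}{dG}\Big|^2d\nu .
\label{LSI}
\end{equation}
Let $\pi^0$ be the Gaussian stationary law obtained by setting $f=0$. Equations~\eqref{fisher} and \eqref{LSI} imply $D(\pi_T\|\pi^0)<\infty$.

By stationarity and data processing, $D(P_t\|\Theta P_t)$ is nondecreasing in $t$. We may therefore restrict Eq.~\eqref{partial} to $t=n\delta$ with $n$ an integer and $\delta$ fixed.

\section{Derivation of the lower bound in Eq.~(6)}
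\label{S:lower}

For a path $y$ on $[0,n\delta]$, estimate the drive in the $k$th block by
\begin{equation}
Y_{i,k}=\frac1\delta\Big[y_i\big((k+1)\delta\big)-y_i(k\delta)+\int_{k\delta}^{(k+1)\delta}y_i\,ds\Big].
\end{equation}
Put $a_{i,k}=\omega(Y_{i,k-1})$ and define the statistic
\begin{equation}
G=\frac{\delta}{2T}\sum_i\sum_{k=1}^{n-1}\Big[a_{i,k}Y_{i,k}-|a_{i,k}|-\tfrac12a_{i,k}^2\Big].
\label{stat}
\end{equation}
Under $P_t$, $Y_{i,k}$ is the block average of $f_i$ plus $\sqrt{2T}\Delta W_{i,k}/\delta$, where $\Delta W_{i,k}$ is the Brownian increment over the block. Since $|f_i|\le1$,
\begin{equation}
G\le\sum_{i,k}\Big[\frac{a_{i,k}\Delta W_{i,k}}{\sqrt{2T}}-\frac{\delta\,a_{i,k}^2}{4T}\Big].
\end{equation}
Each $a_{i,k}$ is known at the start of its block, so $\E_{P_t}e^G\le1$. Because $\Theta$ is an involution, the Donsker--Varadhan inequality gives
\begin{equation}
D(P_t\|\Theta P_t)=D(\Theta P_t\|P_t)\ge\E_{\Theta P_t}G-\ln\E_{P_t}e^G\ge\E_{\Theta P_t}G .
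\label{DV}
\end{equation}

We now evaluate $G$ on the reversed stationary path, take $\delta=\sqrt T$, and drop the index $i$. Each $Y_k$ corresponds to a block $[s_0,s_0+\delta]$ of forward time and equals
\begin{equation}
Y=\frac1\delta\int_{s_0}^{s_0+\delta}\tilde f\,ds-\nu,\qquad\nu=\frac{\sqrt{2T}}{\delta}\,[W(s_0+\delta)-W(s_0)] .
\end{equation}
We have $\langle\nu^2\rangle=2\sqrt T$. By Eq.~\eqref{incr}, $\langle[Y-\tilde f(s)]^2\rangle\le C\sqrt T$ for $s$ in the block, and hence $\langle(Y_k-Y_{k-1})^2\rangle\le C\sqrt T$.

The function $\Phi=\omega^2/2$ has the $1$-Lipschitz derivative $\omega$, so
\begin{equation}
\Phi(y')\le\Phi(y)+\omega(y)(y'-y)+\tfrac12(y'-y)^2 .
\label{taylor}
\end{equation}
Since $\omega(y)y-|\omega(y)|=\omega(y)^2$, the bracket in Eq.~\eqref{stat} equals $\Phi(Y_{k-1})+\omega(Y_{k-1})(Y_k-Y_{k-1})$. By Eq.~\eqref{taylor}, its mean is at least $\langle\Phi(Y)\rangle-C\sqrt T$. Next apply Eq.~\eqref{taylor} with $y=Y$ and $y'=\tilde f(s)$, and average over the block:
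\begin{equation}
\langle\Phi(\tilde f)\rangle\le\langle\Phi(Y)\rangle+\langle\omega(Y)\nu\rangle+C\sqrt T .
\end{equation}
As $\nu$ is independent of $\tilde f(s_0)$, we have $\langle\omega(Y)\nu\rangle=\langle[\omega(Y)-\omega(\tilde f(s_0))]\nu\rangle\le C\sqrt T$. The mean of each bracket is thus at least $2\cV-C\sqrt T$. Inserting this into Eq.~\eqref{DV} gives $T\dot s_x\ge\cV-C\sqrt T$. Keeping only one value of $i$ in Eq.~\eqref{stat} proves the same bound for the record of a single unit.

\section{Derivation of the upper bound in Eq.~(6)}
\label{S:upper}

\subsection{A variational bound}
\label{S:var}

Let $U(s)$ be an adapted, absolutely continuous matrix process with zero diagonal, such that $U(0)=U(t)=0$ and $\E\int_0^t\|\dot U\|_F^2\,ds<\infty$. Put $f_i^U=\tanh[(J+U)x]_i$. We show that
\begin{equation}
D(P_t\|\Theta P_t)\le\E\int_0^t\Big[\frac{|f^U-\tilde f|^2}{4T}-N+\frac{N\tau_0}{4\gamma^2}\Big\|\dot U+\frac{U}{\tau_0}\Big\|_F^2\Big]ds .
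\label{var}
\end{equation}
For $U=0$, the right-hand side is $Nt\dot s$.

Let $\mathsf P$ be the stationary path law of $(x,J)$, let $\mathsf R$ be the same law for $f=0$, and put $\rho=d\pi_T/d\pi^0$. By Girsanov's theorem,
\begin{equation}
\ln\frac{d\mathsf P}{d\mathsf R}=\ln\rho\big(x(0),J(0)\big)+\frac1{2T}\int_0^tf\cdot(dx+x\,ds)-\frac1{4T}\int_0^t|f|^2ds .
\end{equation}
The law $\mathsf R$ is reversible. Time reversal turns the left-point Riemann sums for $\int f_i\,dx_i$ into minus the right-point sums. The left and right sums have the same limit, because $f_i$ does not depend on $x_i$ and so has zero covariation with it. Hence, $\mathsf R$-almost surely,
\begin{equation}
\ln\frac{d\,\Theta\mathsf P}{d\mathsf R}=\ln\rho\big(x(t),J(t)\big)+\frac1{2T}\int_0^tf\cdot(-dx+x\,ds)-\frac1{4T}\int_0^t|f|^2ds .
\label{rev}
\end{equation}

Let $\mathsf Q$ be the law of $(x,J+U)$, where $(x,J)$ is the true stationary process. This pair solves the equations that define $\mathsf R$, with the adapted drifts $f/\sqrt{2T}$ and $\sqrt{N\tau_0/(2\gamma^2)}\,(\dot U+U/\tau_0)$ added to $W$ and $B$. The law of a Brownian motion with an added adapted drift $u$ has entropy at most $\frac12\E\int|u|^2ds$ relative to Wiener measure. This inequality goes back to F\"ollmer; see Proposition~1 of Ref.~\cite{Lehec}. Applying it conditionally on the initial state gives
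\begin{equation}
D(\mathsf Q\|\mathsf R)\le D(\pi_T\|\pi^0)+\E\int_0^t\Big[\frac{|f|^2}{4T}+\frac{N\tau_0}{4\gamma^2}\Big\|\dot U+\frac U{\tau_0}\Big\|_F^2\Big]ds<\infty .
\label{QR}
\end{equation}
In particular $\mathsf Q\ll\mathsf R$, so Eq.~\eqref{rev} may be evaluated on $(x,J+U)$. There $f$ becomes $f^U$, while $-dx+x\,ds=\tilde f\,ds-\sqrt{2T}\,dW$. The It\^o integral against $W$ has zero mean, and the final state has law $\pi_T$ because $U(t)=0$. Therefore
\begin{equation}
\E_{\mathsf Q}\ln\frac{d\,\Theta\mathsf P}{d\mathsf R}=D(\pi_T\|\pi^0)+\frac1{4T}\,\E\int_0^t\big(|\tilde f|^2-|f^U-\tilde f|^2\big)ds .
\end{equation}
Subtracting this from Eq.~\eqref{QR} bounds $D(\mathsf Q\|\Theta\mathsf P)$. By Eq.~\eqref{virial}, $\langle|f|^2-|\tilde f|^2\rangle=4\langle x\cdot v\rangle=-4NT$, so the bound is the right-hand side of Eq.~\eqref{var}. The $x$-marginals of $\mathsf Q$ and $\Theta\mathsf P$ are $P_t$ and $\Theta P_t$, and Eq.~\eqref{var} follows by data processing.

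\subsection{Construction of the alternative couplings}
\label{S:shift}

Fix $0<\delta\le1$, $0<\kappa\le1/2$, and $0\le b\le1$, and put $\ell=\ln(2/T)$. Let $c(y)$ be the point of $[-1+T,1-T]$ nearest to $y$, and let $\psi(y)={\rm artanh}\,c(y)$. Convexity of ${\rm artanh}$ on $[0,1)$ gives $|\psi(y)|\le\ell|y|$. We aim to change the input of unit $i$ by
\begin{equation}
u_i=\psi(\tilde f_i)-h_i,\qquad\text{so that}\qquad|u|\le2\ell(1+\|J\|)|x| .
\end{equation}
Since there are no self-loops, this is expensive when all other units are nearly silent. Call unit $i$ \emph{dominant} if $|x_{-i}|\le\kappa|x_i|$, and \emph{bad} if it is dominant and $|x_i|>b$. Almost surely, at most one unit is dominant at a given time. Define a matrix $V$ by setting its $i$th row to zero if $i$ is dominant, and to $u_i\,x_{-i}/|x_{-i}|^2$ otherwise. In the latter case $(Vx)_i=u_i$ and $|x|^2\le2|x_{-i}|^2/\kappa^2$. Hence
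\begin{equation}
\|V\|_F\le3\ell(1+\|J\|)/\kappa .
\label{Vbound}
\end{equation}

Set $U(0)=U(n\delta)=0$ and $U(k\delta)=V\big((k-1)\delta\big)$ for $0<k<n$, and interpolate linearly. The delay makes $U$ adapted. By Eq.~\eqref{Vbound},
\begin{equation}
\E\|\dot U+U/\tau_0\|_F^2\le C\ell^2/(\kappa\delta)^2 .
\label{cost}
\end{equation}
The first and last blocks contribute a bounded amount to Eq.~\eqref{var} and disappear from the rate. At a time $s$ in any other block $[k\delta,(k+1)\delta]$, $U(s)$ is a convex combination of $V(s')$ at the two times $s'=(k-1)\delta$ and $s'=k\delta$. Let $\bar\psi_i$ be the same combination of the values $\psi(\tilde f_i(s'))$, and put
\begin{equation}
\varepsilon_i=\sum_{s'}\Big\{|h_i(s)-h_i(s')|+|\tilde f_i(s)-\tilde f_i(s')|+\big|\big(V(s')[x(s)-x(s')]\big)_i\big|+3\ell b\,(1+\|J(s')\|)\Big\}.
\end{equation}
Equations~\eqref{incr} and \eqref{Vbound}, with exchangeability and the Cauchy--Schwarz inequality, give
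\begin{equation}
\langle\varepsilon_i^2\rangle\le C\ell^2(\delta/\kappa^2+b^2).
\label{eps}
\end{equation}
A dominant unit that is not bad has $|u_i|\le3\ell b(1+\|J\|)$. So, if $i$ is not bad at either time $s'$, its shifted input $[(J+U)x]_i(s)$ lies within $\varepsilon_i$ of $\bar\psi_i$.

Write $\omega_i=|\omega(\tilde f_i(s))|$, and recall that $\omega_i\le2+2|x_i^0|$ by Eqs.~\eqref{duhamel} and \eqref{over}. We claim that, at time $s$,
\begin{equation}
(f_i^U-\tilde f_i)^2\le\omega_i^2+C\Big[\varepsilon_i^2+T+(x_i^0)^2+\sum_{s'}\mathbf 1\{i\text{ is bad at }s'\}\Big].
\label{point}
\end{equation}
If $i$ is bad at some $s'$, or if $\varepsilon_i>1$, this follows from $|f_i^U-\tilde f_i|\le\omega_i+2$. Otherwise there are two cases.
\begin{enumerate}
\item Suppose $\omega_i\le\varepsilon_i$. The number $\tanh\bar\psi_i$ lies between the two values $c(\tilde f_i(s'))$, hence within $\varepsilon_i$ of $c(\tilde f_i(s))$. Thus $|f_i^U-\tilde f_i|\le\omega_i+T+2\varepsilon_i\le3\varepsilon_i+T$.
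\item Suppose $\omega_i>\varepsilon_i$. Both values $\tilde f_i(s')$ then lie outside $[-1,1]$, on the same side as $\tilde f_i(s)$. So $\bar\psi_i=\pm{\rm artanh}(1-T)$, with the sign of $\tilde f_i(s)$. Since $\varepsilon_i\le1$ and $1-\tanh(y-1)\le e^2(1-\tanh y)$, we get $|f_i^U-\tilde f_i|\le\omega_i+e^2T$.
\end{enumerate}
Both cases give Eq.~\eqref{point}.

Inserting Eqs.~\eqref{cost}, \eqref{eps}, and \eqref{point} into Eq.~\eqref{var}, we arrive at
\begin{equation}
T\dot s_x-\cV\le C\Big[\ell^2\Big(\frac{\delta}{\kappa^2}+\frac{T}{\kappa^2\delta^2}+b^2\Big)+T+\Pr(\text{unit 1 is bad})\Big].
\label{master}
\end{equation}
By exchangeability, the last probability is at most $1/N$. The choice $\delta=T^{1/3}$, $\kappa=1/2$, $b=0$ proves Eq.~\eqref{maina}.

\subsection{Proof of Eq.~(6b)}
\label{S:small}

For small $T$, take instead $\delta=T^{1/3}$, $\kappa=T^{1/10}$, and $b=\kappa^{1/5}$. All explicit terms in Eq.~\eqref{master} then tend to zero, and it remains to bound the probability. The idea is that a driven unit cannot linger near zero.

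Let $\chi(y)=\kappa\arctan(y/\kappa)$. Then $|\chi|\le2\kappa$, $|y\chi'|\le\kappa$, $|\chi''|\le1/\kappa$, $\chi'>0$, and $\chi'\ge1/5$ on $[-2\kappa,2\kappa]$. Since $f_2$ does not depend on $x_2$, stationarity of $\chi(x_2)f_2$ gives
\begin{equation}
\langle\chi'(x_2)f_2^2\rangle=\big\langle x_2\chi'(x_2)f_2-T\chi''(x_2)f_2-\chi(x_2)\cL f_2\big\rangle\le C(\kappa+T/\kappa)\le C\kappa .
\label{occupation}
\end{equation}
Suppose that unit 1 is bad and that $|x_1|\le2$, $|J_{21}|\ge2b$, and $\kappa\|J\|\le b$. Then $|x_2|\le2\kappa$ and $|h_2|\ge|x_1|(|J_{21}|-\kappa\|J\|)\ge b^2$, so $|f_2|\ge b^2/2$. By Eq.~\eqref{occupation}, this event has probability at most $C\kappa/b^4=Cb$. The three added conditions fail with probabilities at most $T$, $C\sqrt N\,b$, and $Cb^4$, respectively. Consequently,
\begin{equation}
\Pr(\text{unit 1 is bad})\le\min\big(1/N,\;C\sqrt N\,b\big)\le Cb^{2/3},
\end{equation}
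uniformly in $N$. Together with Sec.~\ref{S:lower}, this proves Eq.~\eqref{mainb}.

\section{Unstable silent state: proof of Eq.~(8)}
\label{S:active}

From here on $N$ is fixed and constants may depend on it. The laws $\pi_T$ have uniformly bounded moments. Every sequence $T\to0$ therefore has a subsequence along which $\pi_T$ converges to a law $\pi_*$, which is stationary for the dynamics with $T=0$. Denote its averages by $\langle\cdot\rangle_*$. By Eqs.~\eqref{heat} and \eqref{mainb}, along this subsequence
\begin{equation}
T\dot s\to\langle v_1^2\rangle_*,\qquad T\dot s_x\to\tfrac14\langle\omega(\tilde f_1)^2\rangle_* .
\label{limits}
\end{equation}
Assume $\lambda>0$. We first prove that $\pi_*(x=0)=0$, following the polar-coordinate strategy of stochastic persistence~\cite{BS}. The only properties of the smooth drive that this part uses are $|f|\le\|J\||x|$ and $f=Jx+O(|x|^3)$. Write $r=|x|$ and $\hat x=x/r$, and let $\Gamma(t,s)$ be the propagator of $\dot y=(J-1)y$.

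\subsection{Every initial direction grows at rate $\lambda$}
\label{S:dir}

Let $y_0\ne0$ be independent of the future of $J$, given $J(0)$. We claim that $t^{-1}\ln|\Gamma(t,0)y_0|\to\lambda$ almost surely. By Oseledets' theorem~\cite{Arnold}, $t^{-1}\ln|\Gamma(t,1)y|\to\lambda$ for all $y$ outside a proper subspace determined by $J|_{[1,\infty)}$. Let $w\ne0$ be orthogonal to this subspace. Condition on $y_0$, $J(0)$, and $J|_{[1,\infty)}$. Then $J|_{[0,1]}$ is a Gaussian bridge, and it suffices to show that $H(J)=w\cdot\Gamma(1,0)y_0$ is almost surely nonzero.

The function $H$ is continuous on the zero-diagonal paths in $L^1[0,1]$, and it is not identically zero. Indeed, piecewise constant paths with one nonzero entry at a time make $\Gamma(1,0)$ equal to $e^{-1}$ times any product of elementary shears, that is, $e^{-1}$ times any matrix of determinant one.

Take an $L^1$-dense sequence $U_k$ of smooth zero-diagonal paths vanishing at both endpoints. For every $J$, some $k$ has $H(J+U_k)\ne0$. For a given $k$, decompose the bridge as $J=J^\perp+aU_k$, with $a$ a nondegenerate Gaussian variable independent of $J^\perp$. The function $a\mapsto H(J^\perp+aU_k)$ is entire, so it is either identically zero or almost surely nonzero. Hence $\Pr[H(J)=0,\,H(J+U_k)\ne0]=0$. Summing over $k$ proves the claim.

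\subsection{No mass at the thermal scale}
\label{S:thermal}

We next show that $\sqrt T/r\to0$ in probability. Fix $K$ and let $E_k=\{r(k)\le K\sqrt T\}$. On $E_0$, Gronwall's inequality shows that $x(k)/\sqrt T-y(k)\to0$ in probability, where $dy=(J-1)y\,dt+\sqrt2\,dW$ and $y(0)=x(0)/\sqrt T$. Given $y(0)$ and the path $J$, $y(k)$ is Gaussian with covariance
\begin{equation}
\Sigma_k=2\int_0^k\Gamma(k,s)\Gamma(k,s)^{\top}ds\ \ge\ \Gamma(k,1)\Sigma_1\Gamma(k,1)^\top .
\end{equation}
Since $\lambda>0$, $\|\Sigma_k\|\to\infty$ almost surely. Therefore
\begin{equation}
\limsup_{T\to0}\Pr(E_0\cap E_k)\le\E\min\big(1,(K+1)\|\Sigma_k\|^{-1/2}\big)\longrightarrow0\qquad(k\to\infty).
\end{equation}
Stationarity and the Cauchy--Schwarz inequality give $\Pr(E_0)^2\le n^{-2}\sum_{j,k=1}^n\Pr(E_j\cap E_k)$. Letting $T\to0$ and then $n\to\infty$ yields $\Pr(E_0)\to0$.

\subsection{No mass at the origin}
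\label{S:origin}

Pass to a further subsequence along which the law of $(r,\hat x,J)$ converges to a law $\nu$ on $\{r\geq0\}$. Let $\Lambda=\frac12\ln(r^2+T)$. Its drift is bounded by $C(1+\|J\|)$ and its variance rate by $1$, so its increments over a fixed time $L$ are uniformly integrable. By stationarity, the increment of $\min(\Lambda,\ln\epsilon)$ over $[0,L]$ has zero mean for every $\epsilon>0$. By Sec.~\ref{S:thermal}, the noise in the equation for $x(s)/r(0)$ vanishes as $T\to0$. Thus, for the noiseless dynamics started from $\nu$,
\begin{equation}
0=\E_\nu\big[\ln|\Gamma(L,0)\hat x|;\,r(0)=0\big]+\E_\nu\Big[\ln\frac{\min(r(L),\epsilon)}{\min(r(0),\epsilon)};\,r(0)>0\Big].
\end{equation}
Both integrands are bounded in absolute value by $\int_0^L(1+\|J\|)ds$. The second term tends to zero as $\epsilon\to0$ by dominated convergence, so the first term is zero. Divide it by $L$ and let $L\to\infty$. Section~\ref{S:dir} and uniform integrability give $\lambda\,\nu(r=0)=0$. Hence $\pi_*(x=0)=0$.

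\subsection{Strict inequalities}

Start the noiseless dynamics from a state with $x_j\ne0$, and take $i\ne j$. Consider coupling paths that, after a short initial ramp, have $J_{ij}=\pm1$ and all other entries zero. Since $|f_k|\le1$, a short ramp barely moves $x$. Then $x_j(1)\ne0$, and the two signs give different values of $x_i(1)$. Choose a sign with $x_i(1)\ne0$. On a short final interval, move $J_{ij}$ to a large value for which $f_i(1)$ is close to $-{\rm sgn}\,x_i(1)$. This makes $|\tilde f_i(1)|>1$.

The same inequality holds on a uniform neighborhood of this path, and the OU process gives that neighborhood positive probability. By stationarity and exchangeability, $\langle\omega(\tilde f_1)^2\rangle_*>0$.

At $T=0$, Eq.~\eqref{duhamel} gives $|x_1|<1$. Equation~\eqref{over} then shows that $|\omega(\tilde f_1)|<|v_1|$ wherever $\omega(\tilde f_1)\ne0$. Thus $0<\langle\omega(\tilde f_1)^2\rangle_*<\langle v_1^2\rangle_*$ for every $\pi_*$. Applying Eq.~\eqref{limits} along sequences that attain the lower and upper limits proves Eq.~\eqref{active}.

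\section{The limit $\tau_0\to0$}

\subsection{Positivity of the Lyapunov exponent}
\label{S:lyap}

For the linearized dynamics, the direction obeys $d\hat x/dt=J\hat x-(\hat x\cdot J\hat x)\hat x$. By compactness of the sphere, the pair $(\hat x,A)$ has a stationary law. In this subsection, brackets refer to that law. By Sec.~\ref{S:dir}, which did not use the sign of $\lambda$, we have $\lambda=\langle\hat x\cdot J\hat x\rangle-1$.

\emph{Case (i): $\mu=0$ and $g$ fixed.} Stationarity of $\hat x\cdot A\hat x$ gives
\begin{equation}
\lambda+1=\tau_0\big\langle|A\hat x|^2+\hat x\cdot A^2\hat x-2(\hat x\cdot A\hat x)^2\big\rangle .
\label{casei}
\end{equation}
For smooth $\chi$, stationarity of $\chi(\hat x)(NA_{ij}A_{kl}/\gamma^2-\delta_{ik}\delta_{jl})$ shows that the mean of this function is $O(\tau_0\gamma)=O(\sqrt{\tau_0})$. Since $\tau_0\gamma^2\to g^2/2$, we may therefore average over $A$ in Eq.~\eqref{casei} as if it were independent of $\hat x$, with error $o(1)$. The three Gaussian averages are $\gamma^2(N-1)/N$, zero, and at least $-2\gamma^2/N$. Hence $\liminf_{\tau_0\to0}\lambda\ge g^2(N-3)/(2N)-1$.

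\emph{Case (ii): $\gamma$ fixed and $\mu_N>1$.} Let $\mathbf n=(1,\dots,1)/\sqrt N$ and $y=\mathbf n\cdot\hat x$. Stationarity of $\hat x\cdot A\hat x$ now shows that its mean is $O(\tau_0)$, so
\begin{equation}
\lambda=\mu\langle y^2\rangle-\mu/N-1+O(\tau_0).
\end{equation}
It remains to show that $\langle y^2\rangle\to1$. We have $\dot y=\mu(1-y^2)y+\mathbf a\cdot A\hat x$, where $\mathbf a=\mathbf n-y\hat x$. By It\^o's formula, the variable $w=(y+\tau_0\,\mathbf a\cdot A\hat x)/\sqrt{\tau_0}$ has
\begin{equation}
\text{drift}\ \ \mu(1-y^2)w+O(\sqrt{\tau_0})(1+\|A\|)^2,\qquad\text{variance rate}\ \ \frac{2\gamma^2}{N}S,\quad S=\sum_{i\ne j}a_i^2\hat x_j^2 .
\end{equation}
The vector $\mathbf a$ is orthogonal to $\hat x$, and $|\mathbf a|^2=1-y^2$. Bessel's inequality gives $|a_i\hat x_i|\le|\mathbf a|/2$, and hence $\sum_ia_i^2\hat x_i^2\le|\mathbf a|^2/2$. So $(1-y^2)/2\le S\le1-y^2$.

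Put $\alpha=\gamma^2/(N\mu)$. Stationarity of $\frac12\ln(w^2+\alpha)$ then yields
\begin{equation}
O(\sqrt{\tau_0})\ge\mu\Big\langle(1-y^2)\,\frac{w^2(w^2+\alpha)+\alpha^2/2-\alpha w^2}{(w^2+\alpha)^2}\Big\rangle\ge\frac\mu3\langle1-y^2\rangle ,
\end{equation}
where we used $w^4+\alpha^2/2\ge(w^2+\alpha)^2/3$. Therefore $\lambda\to\mu_N-1>0$.

\subsection{Derivation of the visible fraction, Eqs.~(9) and (10)}
\label{S:frac}

Fix $(N,\mu,\gamma)$ as in Eq.~\eqref{fast}. For each small $\tau_0$, choose any limit law $\pi_*$. By Secs.~\ref{S:active} and \ref{S:lyap}, it has no mass at $r=0$. To control mass that might approach the origin as $\tau_0\to0$, we use the weighted law $\nu_{\tau_0}=r^2\pi_*/\langle r^2\rangle_*$ of $(r,\hat x,A)$, where $r\le\sqrt N$.

Let $\varphi=r^2\exp(\theta\|A\|_F^2)$ with $\theta=N/(8\gamma^2)$. Since $dr^2/dt\le2\|J\|r^2$, stationarity of $\varphi$ gives
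\begin{equation}
0\le\Big\langle\varphi\,\Big[\tfrac14N(N-1)-\tfrac32\theta\|A\|_F^2+2\tau_0\|J\|\Big]\Big\rangle_* .
\end{equation}
For $\tau_0\le1$, the bracket is below $-1$ outside a fixed ball, so $\langle\varphi\rangle_*\le C\langle r^2\rangle_*$. Thus the laws $\nu_{\tau_0}$ are tight, with uniform Gaussian tails in $A$. Let $\nu$ be any limit point.

For $\chi$ smooth and $\phi$ smooth with compact support, stationarity of $r^2\chi(r,\hat x)\phi(A)$ gives $\int\chi\,\cL_A\phi\,d\nu_{\tau_0}=O(\tau_0)$. The Gaussian is the only stationary law of $\cL_A$. Under $\nu$, the matrix $A$ therefore has this Gaussian law and is independent of $(r,\hat x)$. Averaging the drive over $A$ gives
\begin{equation}
\bar f_i(x)=\E\tanh\Big(\frac\mu N\sum_{j\ne i}x_j+\frac{\gamma}{\sqrt N}|x_{-i}|\,z\Big),\qquad|\bar f_i-\bar f_j|\le\Big(\frac\mu N+\frac\gamma{\sqrt N}\Big)|x_i-x_j| .
\label{contract}
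\end{equation}
If all $x_j$ equal $a$, then $\bar f_i=\Psi(a)\equiv\E\tanh[a(\mu_N+\gamma_Nz)]$. The density of $\mu_N+\gamma_Nz$ is larger at $y>0$ than at $-y$, so $\Psi$ is strictly concave for $a>0$. It is also odd and bounded, with $\Psi'(0)=\mu_N>1$. Its fixed points are thus $0$ and $\pm m$.

Now use stationarity of $(x_i-x_j)^2$ and of $\int_0^{x_1}[\Psi(a)-a]\,da$, and divide by $\langle r^2\rangle_*$. The resulting integrands extend continuously to $r=0$ and grow at most linearly in $A$. In the limit,
\begin{equation}
\int(\hat x_i-\hat x_j)\Big[\frac{\bar f_i-\bar f_j}{r}-(\hat x_i-\hat x_j)\Big]d\nu=0,\qquad\int\frac{\Psi(x_1)-x_1}{r}\,\frac{\bar f_1-x_1}{r}\,d\nu=0 .
\end{equation}
By Eq.~\eqref{contract} and $\mu/N+\gamma/\sqrt N<1$, the first identity forces $\hat x=\pm\mathbf n$. The second integrand is then a square, which must vanish. At $r=0$ it equals $(\mu_N-1)^2/N>0$. Hence $\nu$ is concentrated on $x=\pm(m,\dots,m)$.

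By Eq.~\eqref{limits}, the weak-noise visible fraction is
\begin{equation}
\frac{\int r^{-2}\omega(\tilde f_1)^2\,d\nu_{\tau_0}}{4\int r^{-2}v_1^2\,d\nu_{\tau_0}} .
\end{equation}
Both integrands extend continuously to $r=0$ and grow at most quadratically in $A$. The ratio therefore converges to Eq.~\eqref{fast}, for every choice of the $\pi_*$.

Finally, let $\mu_N=\beta\gamma_N\to\infty$. Then $\Psi(a)\to{\rm erf}(\beta/\sqrt2)$ for each $a>0$, so $m$ has the same limit. The variable $f_z$ tends to $\pm1$ with probabilities $(1\pm m)/2$. The overshoot is $0$ for $f_z=1$ and $2m$ for $f_z=-1$. The ratio tends to $2m^2(1-m)/[4(1-m^2)]$, which is Eq.~\eqref{gain}.

\section{Couplings of zero mean: proof of Eq.~(11)}
\label{S:info}

Apply Eq.~\eqref{LSI}, with $\sigma^2=\gamma^2/N$, to the law of $A$ given $x$. Averaging over $x$ and using Eq.~\eqref{fisher} bounds the equal-time mutual information:
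\begin{equation}
I(x;A)\le N\tau_0/2 .
\end{equation}
The rows $A_i$ of $A$ are independent, so $\sum_iI(x;A_i)\le I(x;A)$. By exchangeability, $I(x;A_i)\le\tau_0/2$.

For $\mu=0$, the drive $f_i$ is odd in $A_i$ and bounded by $1$. Its mean would vanish if $A_i$ were independent of $x$. Pinsker's inequality, applied conditionally on $x$, thus gives $\langle(\E[f_i|x])^2\rangle\le2I(x;A_i)\le\tau_0$. With $Q=\langle x_i^2\rangle$, Eq.~\eqref{virial} becomes
\begin{equation}
Q=T+\langle x_if_i\rangle\le T+\sqrt{Q\tau_0}\le T+\tfrac12(Q+\tau_0).
\end{equation}
By Eq.~\eqref{over}, $\cV\le Q\le\tau_0+2T$. Equation~\eqref{tau} follows from Eq.~\eqref{mainb}.

\section{The Sompolinsky--Crisanti--Sommers form: proof of Eq.~(13)}
\label{S:SCS}

Here $f=J\phi$ with $\phi_j=\tanh x_j$, and again $v=f-x$ and $\tilde f=2x-f$. Since $|f|\le\sqrt N\|J\|$, the integral formula in Eq.~\eqref{duhamel} bounds all moments of $x$ uniformly in $T$. The drive $f_i$ still does not depend on $x_i$, and it is bounded once the path $J$ is given. Equations~\eqref{heat}, \eqref{incr}, \eqref{virial}, \eqref{fisher}, \eqref{var}, and \eqref{occupation} therefore hold with the same proofs, where now $h=f$ and $f^U=(J+U)\phi$.

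Take $\delta$, $\kappa$, and $b$ as in Sec.~\ref{S:small}. Let the $i$th row of $V$ be $-2v_i\,\phi_{-i}/|\phi_{-i}|^2$ if $|\phi_{-i}|>\kappa$, and zero otherwise. Build $U$ from $V$ as in Sec.~\ref{S:shift}. Then $\|V\|_F\le2|v|/\kappa$, and $f_i^U(s)-\tilde f_i(s)$ is a convex combination, over the two times $s'$, of
\begin{equation}
2[v_i(s)-v_i(s')]+\big(V(s')[\phi(s)-\phi(s')]\big)_i+2v_i(s')\,\mathbf 1\{|\phi_{-i}(s')|\le\kappa\}.
\end{equation}
If $|\phi_{-i}|\le\kappa$ and $|x_i|\le b$, then $|v_i|\le\kappa\|J\|+b$. Equation~\eqref{var} thus gives
\begin{equation}
T\dot s_x\le C\Big[\frac\delta{\kappa^2}+\frac{T}{\kappa^2\delta^2}+b^2+\Pr\big(|\phi_{-1}|\le\kappa,\ |x_1|>b\big)^{1/2}\Big].
\end{equation}
On the last event, suppose in addition that $|J_{21}|\ge2b$ and $\kappa\|J\|\le b^2/2$. These conditions fail with probability at most $Cb$. When they hold, $|x_2|\le2\kappa$ and $|f_2|\ge|J_{21}|\,b/2-\kappa\|J\|\ge b^2/2$, which has probability at most $Cb$ by Eq.~\eqref{occupation}. All terms tend to zero, proving Eq.~\eqref{zero}.

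If $\lambda>0$, Secs.~\ref{S:dir}--\ref{S:origin} apply unchanged, so every limit law has $\pi_*(x=0)=0$. For $x\ne0$, some $v_i$ has the positive variance rate $2\gamma^2|\phi_{-i}|^2/(N\tau_0)$. Hence $v$ cannot vanish along a stationary trajectory, and $\langle v_1^2\rangle_*>0$. This gives $\liminf_{T\to0}T\dot s>0$.

\end{document}
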